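# How to Pack Your Items When the Price of Your Knapsack Is Piecewise Polynomial

Claude

*Autonomous unpublished manuscript*

**Abstract.** Antoniadis, Huang, Ott and Verschae studied the problem of selecting items so as to maximize their total profit minus a cost $c$ of their total weight. They gave an exact algorithm for concave $c$ and an FPTAS for convex $c$. We ask which other cost functions allow approximation. We answer this for every fixed, non-decreasing, left-continuous function with finitely many polynomial pieces, rational coefficients and rational breakpoints.

There are four possibilities, separated by explicit local conditions on $c$. The problem is solvable in polynomial time, or it is NP-hard and has an FPTAS, or it is NP-hard to approximate within any factor, or it is quasi-polynomial. In the last case there is an approximation scheme with running time $\Lambda^{O(\log\Lambda)}\mathrm{poly}(1/\epsilon)$ on inputs of length $\Lambda$, and under the Exponential Time Hypothesis no finite factor is achievable in time $\Lambda^{o(\log \Lambda)}$. This case occurs already for a single polynomial of degree seven.

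## 1 Introduction

When a knapsack has to be bought, its capacity becomes part of the decision. Antoniadis, Huang, Ott and Verschae [1] model this as follows. There is a set $U$ of $n$ items with positive *weights* $w_j$ and positive *profits* $p_j$, and there is a non-decreasing *cost function* $c$. One looks for a set $A\subseteq U$ of maximum *net value*
$$\pi(A)=\sum_{j\in A}p_j-c\Big(\sum_{j\in A}w_j\Big).$$

They found three kinds of behavior. Concave costs can be handled exactly, convex costs admit an FPTAS, and the class of all non-decreasing costs admits no approximation unless P = NP. The last result uses a cost function tailored to a given Partition instance, so it says nothing about any particular price list.

A buyer, however, usually faces one price list, and it is often neither convex nor concave. This suggests fixing $c$ and asking how well the resulting problem $\mathrm{Buy}(c)$ can be approximated. Where are the borders between the three kinds of behavior, and are there other kinds?

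**Our Results.** We call $c$ a *tariff* if it is non-decreasing, left-continuous and piecewise polynomial, with finitely many pieces and rational data (Definition 1). Jumps are allowed. Weights and profits are rational, and $\Lambda$ denotes the length of the input. Theorem 1 assigns every tariff to one of four classes.

- $\mathrm{Buy}(c)$ is solvable in polynomial time. These are the concave tariffs, treated in [1]. We show that all other tariffs are NP-hard.
- $\mathrm{Buy}(c)$ is NP-hard and has an FPTAS.
- $\mathrm{Buy}(c)$ has a $(1-\epsilon)$-approximation running in time $\Lambda^{O(\log\Lambda)}\mathrm{poly}(1/\epsilon)$. Under the Exponential Time Hypothesis (ETH), no algorithm running in time $\Lambda^{o(\log\Lambda)}$ achieves a finite factor.
- $\mathrm{Buy}(c)$ is NP-hard to approximate within any factor.

In particular, under ETH, a tariff that admits any polynomial-time approximation admits an FPTAS. The exponent in the running time of our FPTAS depends on $c$, and Appendix A shows that this is unavoidable under ETH.

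The three NP-hard classes all contain polynomials, and these can look quite similar:

| Marginal cost $c'(W)$ | Approximability of $\mathrm{Buy}(c)$ |
|---|---|
| $(W-1)^2$ | NP-hard within any factor |
| $W(W-1)^2$ | NP-hard within any factor |
| $W^2(W-1)^2$ | FPTAS |
| $W^2(W-1)^2\big(1+(W-1)^2\big)$ | quasi-polynomial time, tight under ETH |

**Applications.** For piecewise linear tariffs the criterion is short. There is an FPTAS unless the tariff jumps, or its unit price rises, at a point where the unit price is below its initial value. A fixed charge counts as an infinite initial unit price. Thus a piecewise linear tariff with a free tier always has an FPTAS, however its discounts and surcharges alternate later.

In contrast, a non-concave tariff that starts with a fixed charge or with a falling marginal cost is NP-hard to approximate within any factor. This includes the S-shaped cubic cost curve of introductory economics.

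**Related Work.** The closest work is [1]. Its FPTAS for convex costs improved on a 3-approximation of Barman et al. [2]. Gupta, Mehta and Molinaro [5] consider multidimensional convex costs, and Blum et al. [4] consider online allocation with production costs. Neumann et al. [9] show for packing while traveling, a related problem with load-dependent costs, that the sign of the optimum is hard to determine. There, as in [1], the cost depends on the instance.

Jaykrishnan and Levin [8] classify the cost functions of a bin packing problem into polynomial and strongly NP-hard ones. We are not aware of an earlier classification for our problem. Natural problems of apparently quasi-polynomial complexity are known in other areas, for example computing the VC dimension [10].

We use several known tools. These are profit scaling [6], the enumeration of a few valuable items [12], and the density prefixes of [1]. We also use the standard device of grouping choices into blocks, as in lower bounds for $k$-SUM [11].

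**Challenges and Techniques.** As observed in [1], the obstacle to rounding is that profit and cost may nearly cancel. For convex costs this is overcome by a dominance rule for partial solutions, which fails without convexity.

We instead isolate the items that cause the cancellation. After a linear term is subtracted from profits and cost, items of profit $O(\mathrm{OPT})$ can be rounded. Items that would pay for themselves even on top of the optimal load can be found by a sweep over that load. We call the remaining items of the optimal solution *critical*.

Near a given load, the number of critical items is governed by three prices: those of the first $x$ units of capacity, the last $x$ units, and the next $x$ units. Suppose that the last units are the cheapest for all small $x$. Then one can build a tower of ever smaller items that are useless alone and indispensable together. A constant relative price gap permits geometrically decreasing weights, which gives NP-hardness. A vanishing relative gap forces the weights to decrease doubly exponentially. The input then has room for only $O(\log\Lambda)$ levels, which explains the quasi-polynomial class.

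## 2 Preliminaries and Notations

**Definition 1.** *A* tariff *is a non-decreasing function $c:[0,\infty)\to[0,\infty)$ with $c(0)=0$ and the following property. There are rational* breakpoints *$0=b_0<\dots<b_r$ such that $c$ agrees with a polynomial with rational coefficients on each $(b_{i-1},b_i]$ and on $(b_r,\infty)$.*

The tariff is fixed, and constants in asymptotic notation may depend on it. An instance of $\mathrm{Buy}(c)$ consists of positive rational weights and profits, encoded in binary. We write $w(A)=\sum_{j\in A}w_j$, and similarly for other item values. The *density* of item $j$ is $p_j/w_j$.

The optimal net value OPT is non-negative, because the empty set is feasible. An algorithm with a finite approximation factor, even one depending on the instance, decides whether $\mathrm{OPT}>0$.

Let $c'$ denote the left derivative of $c$, and let $s:=\lim_{x\downarrow0}c(x)/x\in[0,\infty]$ be the initial unit price.

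**Definition 2.** *The tariff has a* bend *at $W>0$ if it jumps at $W$, or its right derivative at $W$ exceeds $c'(W)$, or $W$ is interior to a piece and $c''(W)>0$. The bend is* cheap *if $c'(W)<s$.*

A tariff is concave on an open interval if and only if it has no bend there. It is concave on $[0,\infty)$ if and only if it has no bend at all.

If $s<\infty$, we put
$$f(W):=c(W)-sW,\qquad h:=c'-s,\qquad q_j:=p_j-sw_j .$$
We call $q_j$ the *reduced profit* of item $j$. Note that $\pi(A)=q(A)-f(w(A))$.

**Lemma 1.** *Let $c$ be a non-concave tariff without a cheap bend. Then $s<\infty$, and there is $\bar W\in(0,\infty]$ such that $h\ge0$ on $(0,\bar W]$, whereas on $(\bar W,\infty)$ we have $h<0$ and $f$ is concave.*

*Proof.* Let $J:=\{W>0: c'(W)<s\}$. No point of $J$ is a bend. Hence at each point of $J$ the right derivative is also below $s$. So $J$ is open, and $c$ is concave on each component of $J$. By this concavity, a finite right endpoint of a component would itself belong to $J$. Therefore $J=(\bar W,\infty)$ for some $\bar W\in[0,\infty]$. Since $c$ is not concave, $\bar W>0$. This also excludes $s=\infty$. □

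We say that a statement holds *for small $x$* if it holds on some interval $(0,\delta)$. For small $x$, a non-zero polynomial is monotone, has constant sign, and has absolute value $\Theta(x^m)$ for an integer $m$, its *order*. If it is positive and $m\geq2$, it is also strictly convex there. We use these facts freely.

In the situation of Lemma 1, $f$ is non-decreasing on $[0,\bar W]$. Either $f(x)=0$ for small $x$, and we put $k:=\infty$, or $f(x)=\Theta(x^k)$ and $h(x)=\Theta(x^{k-1})$ for an integer $k\ge2$. Define
$$L_W(x):=f(W)-f(W-x),\qquad R_W(x):=f(W+x)-f(W),$$
$$M_W(x):=\min\{R_W(x),f(x)\}.$$
For fixed $W>0$, each of these agrees with a polynomial for small $x$.

**Definition 3.** *Let $c$ be a non-concave tariff without a cheap bend, and let $W>0$.*

- *$W$ is a* slow start *if $k<\infty$ and $0<h(W+x)=O(x^k)$ for small $x$. That is, $h$ rises from zero after $W$ at a higher order than it does after $0$.*
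- *$W$ is a* trap *if $L_W(x)<M_W(x)$ for small $x$. The trap is* narrow *if $L_W(x)/M_W(x)\to1$ as $x\downarrow 0$, and* wide *otherwise.*

By concavity there is no trap beyond $\bar W$. Hence at a trap we have $0\le L_W(x)<M_W(x)\le f(x)$ for small $x$. This implies $k<\infty$ and $h(W)=0$. Every trap and every slow start is therefore a breakpoint or a root of a non-zero piece of $h$. So only finitely many points have to be checked, and they are algebraic numbers.

**Theorem 1.** *Let $c$ be a tariff. If $c$ is concave, then $\mathrm{Buy}(c)$ is solvable in polynomial time [1]. Otherwise it is NP-hard, and the following holds.*

1. *If $c$ has a cheap bend, a slow start or a wide trap, then deciding whether $\mathrm{OPT}>0$ is NP-hard.*
2. *If $c$ has none of these but has a narrow trap, then a $(1-\epsilon)$-approximation can be computed in time $\Lambda^{O(\log\Lambda)}\mathrm{poly}(1/\epsilon)$. Under ETH, one cannot decide whether $\mathrm{OPT}>0$ in time $\Lambda^{o(\log\Lambda)}$.*
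3. *In all remaining cases $\mathrm{Buy}(c)$ has an FPTAS.*

The statements about non-concave tariffs are proved in Theorems 2, 3 and 4.

## 3 Approximation Schemes for Non-concave Costs

**Theorem 2.** *Let $c$ be a non-concave tariff with no cheap bend, no slow start and no wide trap. Then $\mathrm{Buy}(c)$ has a $(1-\epsilon)$-approximation algorithm with running time $n^{\Delta}\,\mathrm{poly}(\Lambda,1/\epsilon)$, where $\Delta=O(\log\Lambda)$. If $c$ has no trap, then $\Delta=O(1)$.*

We keep these assumptions on $c$ throughout the section. For $W>0$, let
$$F(W):=\{j\in U: q_j>R_W(w_j)\}$$
be the set of items that are *forced* at load $W$. The algorithm is shown in Figure 1.

> **Algorithm:**
>
> 1. Let $\mathcal C$ consist of all prefixes, including the empty one, of the items sorted by non-increasing density.
> 2. For every $F\in\{F(W):W>0\}$, every $D\subseteq U\setminus F$ with $|D|\le\Delta$, and every $\tau\in\{q_j: q_j>0\}$, do:
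>    - Let $U':=\{j\notin F\cup D: 0<q_j\le\tau\}$, and give each $j\in U'$ the rounded profit $\lfloor 2nq_j/(\epsilon\tau)\rfloor$.
>    - For every attainable total rounded profit, find a lightest $S\subseteq U'$ attaining it, and add $F\cup D\cup S$ to $\mathcal C$.
> 3. Return a member of $\mathcal C$ with the largest net value.

**Fig. 1.** The approximation scheme with parameter $\Delta$.

For each $j$, the function $W\mapsto R_W(w_j)-q_j$ has $O(1)$ polynomial pieces of bounded degree. So there are $O(n)$ different sets $F(W)$, and they can be listed in polynomial time by real root isolation [3]. The sets $S$ come from the dynamic program of Ibarra and Kim [6], which takes $O(n^3/\epsilon)$ arithmetic operations. This gives the stated running time.

For the analysis, fix an inclusion-wise minimal optimal set $A$, and let $W:=w(A)$. We may assume $A\neq\emptyset$. The first lemma adapts the treatment of concave costs in [1].

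**Lemma 2.** *If $W>\bar W$, then one of the prefixes is optimal.*

*Proof.* Let $\lambda:=c'(W)$. By Lemma 1, $c'\ge\lambda$ on $(0,W]$, and $c$ is concave on $(\bar W,\infty)$. All jumps go upward, so $c(V)\le c(W)+\lambda(V-W)$ for every $V\ge0$. The prefix $P:=\{j:p_j\ge\lambda w_j\}$ maximizes $p(\cdot)-\lambda w(\cdot)$. Hence
$$\pi(P)\ge p(P)-\lambda w(P)-c(W)+\lambda W\ge p(A)-c(W)=\mathrm{OPT}.\qquad\square$$

From now on let $W\le\bar W$. We have $F(W)\subseteq A$, since adding a missing forced item would improve $A$. By minimality of $A$, every non-empty $B\subseteq A$ satisfies
$$q(B)>L_W(w(B))\ge0.\tag{1}$$

**Definition 4.** *An item $j\in A\setminus F(W)$ is* critical *if $q_j>2\,\mathrm{OPT}$. We denote the set of critical items by $D$.*

**Lemma 3.** *We have $|D|=O(\log\Lambda)$. If $c$ has no trap, then $|D|=O(1)$.*

We first derive the theorem from this lemma.

*Proof (Theorem 2).* Let $\Delta$ be the bound of Lemma 3, and let $S^*:=A\setminus(F(W)\cup D)$. If $S^*$ is empty, then $A$ itself is a candidate. Otherwise consider the iteration with $F(W)$, $D$ and $\tau=\max_{j\in S^*}q_j\le 2\,\mathrm{OPT}$. By (1), $S^*\subseteq U'$.

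The set $S$ computed for the rounded profit of $S^*$ satisfies $w(S)\le w(S^*)$ and $q(S)\ge q(S^*)-\epsilon\tau/2$. Since $f$ is non-decreasing on $[0,W]$, the candidate $F(W)\cup D\cup S$ has net value at least $(1-\epsilon)\mathrm{OPT}$. □

The proof of Lemma 3 rests on three inequalities in which profits no longer appear.

**Proposition 1.** *For distinct $i,j\in D$ and non-empty $B\subseteq D$,*
$$L_W(w_j)<R_W(w_j),\tag{2}$$
$$L_W(w(B))<2\sum_{l\in B}f(w_l),\tag{3}$$
$$L_W(w_i+w_j)<M_W(w_i)+3f(w_j).\tag{4}$$
*Inequalities (2) and (3) also hold when $|D|=1$.*

*Proof.* A critical item $j$ is not forced, so $q_j\le R_W(w_j)$. Moreover,
$$q_j-f(w_j)=\pi(\{j\})\le\mathrm{OPT}<q_j/2.$$
This gives $q_j<2f(w_j)$ and $\mathrm{OPT}<f(w_j)$. Consequently $q_i\le f(w_i)+\mathrm{OPT}<f(w_i)+f(w_j)$, and so $q_i+q_j\le M_W(w_i)+3f(w_j)$. All three inequalities now follow from (1). □

*Proof (Lemma 3).* We first dispose of large loads, which are possible only if $\bar W=\infty$. Let $d$ be the degree of the last piece of $f$.

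- If $d\le1$ and $W>2b_r$, then by (2) every critical item weighs at least $W-b_r>W/2$. So $|D|\le1$.
- If $d\ge2$ and $W$ is large, then $L_W(x)=\Omega(xW^{d-1})$ for $x\le W/2$, while $f(x)=O(x+x^d)$ for all $x$. By (3), every critical item weighs $\Omega(W)$. So $|D|=O(1)$.

Hence we may assume $W\le W_{\max}$ for a finite constant $W_{\max}\le\bar W$.

Let $D_\delta$ be the set of critical items lighter than $\delta$. There are at most $W_{\max}/\delta$ other critical items. By compactness, it suffices to find for each $W_0\in[0,W_{\max}]$ a constant $\delta>0$ such that $D_\delta$ obeys the claimed bound whenever $|W-W_0|<\delta$.

Fix $W_0$ and write $y:=W-W_0$. In the estimates for $f$, $h$, $L$, $R$ and $M$ below, the hidden constants depend only on $c$ and $W_0$. We choose $\delta$ last, and sufficiently small.

If $k=\infty$, then (3) shows that $D_\delta$ is empty. So let $k<\infty$.

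**Case 1.** $W_0=0$.

For $0<x\le W$ we have $L_W(x)=\Omega(W^k-(W-x)^k)=\Omega(xW^{k-1})$. By (3), every critical item weighs $\Omega(W)$. Thus $|D|=O(1)$.

**Case 2.** $W_0>0$, and either $f$ is concave near $W_0$, or $y>0$ and $h$ vanishes just right of $W_0$.

Then $R_W(x)\le L_W(x)$ for $x<\delta$, so $D_\delta$ is empty by (2).

**Case 3.** Neither of the previous cases applies.

We will use the following observation twice.

$(*)$ *If $h(W_0)=0$, then $f$ jumps at $W_0$ or $h>0$ just right of $W_0$.*

Indeed, just left of $W_0$ the function $h$ is non-negative and tends to zero, so it is non-increasing there. If there were no jump and $h\le0$ just right of $W_0$, then by Lemma 1 the function $f$ would be concave near $W_0$.

*Claim 1.* We have $h(W_0-x)=\Omega(x^{k-1})$ for small $x$. If $y>0$, the same bound holds for $h(W_0+x)$.

If $y>0$, then $W_0<\bar W$. As we are not in Case 2, $h$ is positive just right of $W_0$. The second bound follows because $W_0$ is not a slow start.

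Suppose that the first bound fails. Then $h(W_0)=0$ and $L_{W_0}(x)=O(x^{k+1})$. By $(*)$ and the absence of slow starts, $R_{W_0}(x)=\Omega(x^k)$, and hence $M_{W_0}(x)=\Omega(x^k)$. So $W_0$ is a wide trap, a contradiction. This proves the claim.

On at least half of the interval $[y-x,y]$ we have $|u|\ge\max\{x,|y|\}/4$. Integrating $h(W_0+u)$ over this interval, we obtain for small $x$
$$L_W(x)=\Omega\big(x\cdot\max\{x,|y|\}^{k-1}\big).$$
Together with (3), this has two consequences.

- Every item of $D_\delta$ weighs $\Omega(|y|)$.
- Every range $[x,2x]$ contains the weights of only $O(1)$ items of $D_\delta$. Indeed, $t$ such items would give $(tx)^k=O(tx^k)$. This fails for a sufficiently large constant $t$, with $\delta$ small in terms of $t$.

Let $\rho\ge4$ be a large constant, to be fixed in Claim 2. By the two consequences, only $O(\log\rho)$ items of $D_\delta$ weigh less than $\rho|y|$. Let $E$ consist of the other items of $D_\delta$. It remains to bound $|E|$.

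Write $L,R,M$ for $L_{W_0},R_{W_0},M_{W_0}$, and put $G:=M-L$. By Claim 1, $L$ has order $\ell\le k$. An item of $E$ with weight $x$ has $|y|\le x/4$, and so
$$L_W(x)\ge L(3x/4)-L(x/4)=\Omega(x^\ell).$$
If $\ell<k$, this contradicts (3), and $E$ is empty. So let $\ell=k$. In particular, $h(W_0)=0$.

*Claim 2.* If two items of $E$ have weights $x$ and $z$ with $x\ge\rho z$, then $G(x)=\Omega(x^{k-1}z)$.

Since $|y|\le z/\rho$, we have
$$L_W(x+z)=L(x+z-y)+f(W)-f(W_0)\ge L(x)+\Omega(x^{k-1}z)-O(z^k).$$

We also have
$$M_W(x)\le M(x)+O(x^{k-1}|y|).$$
This is clear if $M=f$ near zero. Otherwise $M=R<f$ near zero. Then there is no jump at $W_0$, and by $(*)$ we have $0<R(x)=O(x^k)$. Thus $|h(W_0+u)|=O(|u|^{k-1})$ on both sides of $W_0$, which gives $|R_W(x)-R(x)|=O(x^{k-1}|y|)$.

Inserting both estimates into (4) yields
$$G(x)\ge\Omega(x^{k-1}z)-O\big(z^k+x^{k-1}|y|\big).$$
The last term is $O(x^{k-1}z/\rho)$, so the claim holds once $\rho$ is large enough.

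Now sort $E$ by non-increasing weight. There is a constant $t$ such that the weight drops by a factor of at least $\rho$ over any $t$ positions.

If $W_0$ is not a trap, then $G(x)\le0$ for small $x$, and Claim 2 gives $|E|\le t$.

If $W_0$ is a trap, it is narrow, so $G(x)=O(x^{k+1})$. Claim 2 then gives $z=O(x^2)$, and thus $z\le x^{3/2}$ for sufficiently small $\delta\le 1/2$. After $it$ positions the weight is therefore at most $2^{-(3/2)^i}$. All weights are at least $2^{-\Lambda}$, so $|E|=O(\log\Lambda)$. □

## 4 Hardness for Bends and Slow Starts

**Theorem 3.** *For every non-concave tariff $c$, the problem $\mathrm{Buy}(c)$ is NP-hard. If $c$ has a cheap bend or a slow start, it is NP-hard to decide whether $\mathrm{OPT}>0$.*

We reduce from Subset Sum. An instance consists of positive integers $a_1,\dots,a_\nu$ with sum $T$, and a target $t$ with $0<t\le T$. One heavy item, the *anchor*, moves the load to a place where the tariff punishes every deviation from the target.

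Call $(W,\lambda)$ a *valley of radius* $\sigma$, where $0<\sigma<W$, if
$$c(W+u)-c(W)>\lambda u\qquad\text{for all }0<|u|\le\sigma.$$
Taking $u<0$ shows that $\lambda>0$. If $W$, $\lambda$ and $\theta\in(0,\sigma/T]$ are rational, we can compute in polynomial time a rational $\eta>0$ such that
$$c(W+\theta u)-c(W)-\lambda\theta u\ge\eta\qquad\text{for all integers }u\text{ with }0<|u|\le T.\tag{5}$$
This is because the left-hand sides are positive and have a common denominator of polynomial length.

*Proof (Theorem 3).* Given a rational valley and $\theta$ as above, create for each $a_i$ an item of weight $\theta a_i$ and profit $\lambda\theta a_i$. Add an anchor of weight $W-\theta t$ and profit $c(W)-\lambda\theta t+\beta$, where $\beta$ is chosen below.

Consider a set consisting of the anchor and of items whose numbers sum to $t+u$. Its net value is
$$\beta-\big(c(W+\theta u)-c(W)-\lambda\theta u\big).$$
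This equals $\beta$ if $u=0$, and it is at most $\beta-\eta$ otherwise.

A non-concave tariff has a bend, and each bend provides a fixed rational valley. Inside a piece, move to a nearby rational $W$ with $c''(W)>0$ and take $\lambda=c'(W)$. At a breakpoint $W$, take $\lambda$ slightly larger than $c'(W)$. If the bend is cheap, we can ensure $\lambda<s$.

For the first statement, take $\beta:=\lambda\theta T+\eta$. The anchor has positive profit, and sets without it have net value at most $\lambda\theta T$. So $\mathrm{OPT}\ge\beta$ exactly for yes-instances.

For the second statement, take $\beta:=\eta$. It suffices to arrange that
$$c(\theta u)\ge\lambda\theta u\qquad\text{for }u=1,\dots,T.\tag{6}$$
Then no set without the anchor has positive net value. The anchor has positive profit, because $c(W)\ge c(\theta t)\ge\lambda\theta t$. So $\mathrm{OPT}>0$ exactly for yes-instances.

For a cheap bend, (6) holds whenever $\theta T$ is a sufficiently small constant, since $\lambda<s$.

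Now let $W_0$ be a slow start. Then $c$ is strictly convex just right of $W_0$. Put $y:=\gamma/T^{k-1}$ for a small rational constant $\gamma>0$. As $W_0$ is a fixed algebraic number, we can compute a rational $W\in[W_0+y,W_0+2y]$ in polynomial time. With $\lambda:=c'(W)$ we get a valley of radius $y/2$, and we take $\theta:=y/(2T)$. For $u=1,\dots,T$,
$$\frac{f(\theta u)}{\theta u}=\Omega(\theta^{k-1})=\Omega(y^k/\gamma),\qquad\text{whereas}\qquad\lambda-s=h(W)=O(y^k).$$
The hidden constants do not depend on $\gamma$, so (6) holds if $\gamma$ is small enough. □

## 5 Hardness for Traps

We use a standard consequence of ETH. There is $\epsilon_0>0$ such that Subset Sum with $\nu$ numbers of $O(\nu)$ bits cannot be solved in time $O(2^{\epsilon_0\nu})$. This follows from the sparsification lemma [7] and the textbook reduction from 3-SAT.

**Theorem 4.** *Let $c$ be a non-concave tariff without a cheap bend. If $c$ has a wide trap, then deciding whether $\mathrm{OPT}>0$ is NP-hard. If $c$ has a narrow trap, then under ETH this cannot be decided in time $\Lambda^{o(\log\Lambda)}$.*

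Without a cheap bend, the small items of Section 4 may be profitable on their own. We therefore encode each number as a perturbation of a larger item that is not profitable. The trap forces us to take exactly one item of each size.

In *Multiple-Choice Subset Sum* we are given $K$ classes, each a list of $N\ge2$ non-negative integers, and a target $t$. We must choose one number from each class so that the chosen numbers sum to $t$. Let $T$ be the sum of all the numbers. We may assume $0<t\le T$.

**Lemma 4.** *Let $c$ be a non-concave tariff without a cheap bend, and let $W_0$ be a trap. Then Multiple-Choice Subset Sum reduces to deciding whether $\mathrm{OPT}>0$. The reduction takes polynomial time if the trap is wide, and $2^{O(K)}$ times polynomial time if it is narrow.*

*Proof (Theorem 4).* For a wide trap, apply Lemma 4 to the classes $\{0,a_i\}$ of a Subset Sum instance.

For a narrow trap, take a Subset Sum instance with $\nu$ numbers of $O(\nu)$ bits, and let $K:=\lceil\sqrt\nu\,\rceil$. After padding with zeros, split the numbers into $K$ blocks of size $K$. Each block gives a class that lists its $N=2^K$ subset sums. The reduction takes time $2^{O(\sqrt\nu)}$, so $\Lambda=2^{O(\sqrt\nu)}$. A running time of $\Lambda^{o(\log\Lambda)}$ would thus solve Subset Sum in time $2^{o(\nu)}$. □

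*Proof (Lemma 4).* Let $L,R,M$ be the polynomials that agree with $L_{W_0},R_{W_0},M_{W_0}$ for small $x$, and let $G:=M-L$. Recall that $0\le L<M\le f$ for small $x$. Hence $M$ has some order $m\ge k\ge2$, and $G$ has some order $g\ge m$. The trap is wide exactly if $g=m$.

*A valley near the trap.* For every small rational $y>0$ we can compute rationals $W\in[W_0,W_0+2y]$ and $\mu$ with the following properties:

- $(W,s+\mu)$ is a valley of radius $y^2$;
- $0<\mu=O(y)$;
- $0\le f(W)-f(W_0)=O(y)$.

If $f$ jumps at $W_0$ or has a positive right derivative there, then $W_0$ is a breakpoint. We take $W:=W_0$ and $\mu:=y$. This works because $L(u)=O(u^2)$ and $R(u)=\Omega(u)$, so that $L(u)<yu<R(u)$ for $0<u\le y^2$.

Otherwise $R$ is positive and has order at least two, so $f$ is strictly convex just right of $W_0$. We take a rational $W\in[W_0+y,W_0+2y]$ and $\mu:=h(W)$.

*The instance.* Let $\gamma>0$ be a small rational constant. No hidden constant below depends on it. Define
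$$\omega:=\gamma N^{-m},\qquad x_1:=\omega,\qquad x_{i+1}:=\omega\,x_i^{\,g-m+1}\quad(1\le i\le K),$$
and put $y:=x_{K+1}^m$ and $\theta:=y^2/T$. For every $i\le K$, these choices give
$$y\le x_{i+1}^m\qquad\text{and}\qquad N^mx_i^{m-1}x_{i+1}=\gamma x_i^{g}=O(\gamma)\,G(x_i).\tag{7}$$

Take $W$ and $\mu$ for this $y$, and take $\eta\le y$ satisfying (5) with $\lambda=s+\mu$. Choose rationals $v_i$ with
$$L(x_i)+G(x_i)/3\;\le\; v_i\;\le\; M(x_i)-G(x_i)/3.$$

We specify the items by their weights and reduced profits. The actual profit of an item is $p_j=q_j+sw_j$.

- Each number $a$ in class $i$ gives an item of weight $x_i+\theta a$ and reduced profit $v_i+\mu\theta a$.
- The anchor has weight $W-\sum_{i\le K}x_i-\theta t$ and reduced profit $f(W)-\sum_{i\le K}v_i-\mu\theta t+\eta$.

The items other than the anchor have total weight $O(\gamma)$ and total reduced profit $O(\gamma)$. Since $f(W)\ge f(W_0)>0$, all weights and profits are positive for small $\gamma$.

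We have $x_i=\omega^{\alpha_i}$, where $\alpha_i=i$ if $g=m$, and $\alpha_i=2^{O(i)}$ otherwise. The coefficients of $L$ and $M$ are fixed algebraic numbers, so the $v_i$ can be found by approximating them. Hence the construction takes the claimed time.

*Sets without the anchor.* By (7), $\mu\theta a=O(y)$ is at most $G(x_i)/3$. So an item of class $i$ has reduced profit at most $M(x_i)\le f(x_i)\le f(x_i+\theta a)$. Near zero, $f$ is convex and therefore superadditive. Thus no set without the anchor has positive net value.

*Sets with the anchor.* Suppose that the set contains $1+e_i$ items of class $i$, and that its numbers sum to $t+u$. Then $|u|\le T$, and the net value is
$$\eta+\sum_ie_iv_i+\mu\theta u+f(W)-f\Big(W+\sum_ie_ix_i+\theta u\Big).\tag{8}$$

If all $e_i$ vanish, then by (5) this is positive exactly when $u=0$. It remains to show that (8) is negative in every other case.

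Let $i$ be the first index with $e_i\ne0$. The weight of the set is $W_0+e_ix_i+\xi$, where $|\xi|=O(Nx_{i+1})$. Define $\varphi(z):=M(z)$ for $z\ge0$ and $\varphi(z):=-L(-z)$ for $z\le0$. Near zero, $\varphi$ is differentiable and satisfies
$$f(W_0+z)\ge f(W_0)+\varphi(z)\qquad\text{and}\qquad|\varphi'(z)|=O(|z|^{m-1}).$$
Since $v_j=O(x_j^m)$ for all $j$, the value (8) is at most
$$e_iv_i-\varphi(e_ix_i)+O\big(y+Nx_{i+1}^m+(Nx_i)^{m-1}Nx_{i+1}\big).$$
By (7), the error term is $O(\gamma)\,G(x_i)$. For the main term there are two cases.

- If $e_i=-1$, it equals $L(x_i)-v_i\le-G(x_i)/3$.
- If $e_i\ge1$, convexity of $M$ gives $M(e_ix_i)\ge e_iM(x_i)$. So the main term is at most $e_i(v_i-M(x_i))\le-G(x_i)/3$.

Hence (8) is negative for sufficiently small $\gamma$. □

This completes the proof of Theorem 1.

## 6 Piecewise Linear and Polynomial Costs

The conditions of Theorem 1 simplify in two basic cases.

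**Corollary 1.** *Let $c$ be a piecewise linear tariff. If $c$ has a cheap bend, then $\mathrm{Buy}(c)$ is NP-hard to approximate within any factor. Otherwise it has an FPTAS.*

*Proof.* Concave tariffs are solved exactly. If $c$ is non-concave and has no cheap bend, then $k=\infty$. So there is neither a slow start nor a trap. □

**Corollary 2.** *Let the tariff $c$ be a polynomial of degree at least two, and let $h=c'-c'(0)$.*

1. *If $h$ is negative somewhere on $(0,\infty)$, or has a positive root of higher multiplicity than its root at zero, then case 1 of Theorem 1 applies.*
2. *Otherwise, if some positive root $W$ of $h$ satisfies $h(W-x)<\min\{h(W+x),h(x)\}$ for small $x$, then case 2 applies.*
3. *Otherwise, case 3 applies.*

*The smallest degree for which case 2 occurs is seven.*

*Proof.* Since $h(W)\to\infty$, the tariff is not concave. By Lemma 1, it has no cheap bend exactly if $h\ge0$ on $(0,\infty)$. In that case the slow starts are the positive roots described in 1, and by differentiation the traps are the roots described in 2.

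Every positive root of such an $h$ has even multiplicity, so $L_W(x)/R_W(x)\to1$ there. Since $L_W<M_W\le R_W$ at a trap, all traps are narrow.

For $h(W)=W^2(W-1)^2(1+(W-1)^2)$, both real roots are double, and for $0<x<1/2$,
$$h(1-x)=x^2(1-x)^2(1+x^2)<\min\{h(1+x),h(x)\}.$$
So case 2 occurs in degree seven.

Conversely, let $W_0$ be a trap in case 2. Its multiplicity is at least that of the root at zero, because $h(W_0-x)<h(x)$. It is not larger, because $W_0$ is not a slow start. So both multiplicities are equal and even.

If $\deg c\le6$, this forces $h(W)=W^2(W-W_0)^2\psi(W)$ with $\deg\psi\le1$. As $\psi$ is non-negative on $[0,\infty)$, it is non-decreasing. But then $h(W_0-x)\ge h(x)$ for small $x$, a contradiction. □

The other rows of the table in Section 1 follow as well. In the first row, $h(1)<0$. In the second, the root at one has higher multiplicity than the root at zero. In the third, $h(1-x)=h(x)$, so there is no trap.

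## 7 Conclusion

We have determined the approximability of buying and packing a knapsack for every fixed tariff, with lower bounds that assume P ≠ NP or ETH. Besides the three kinds of behavior found in [1], exactly one more occurs.

Our proofs use that there are finitely many pieces and that local prices are polynomials. It would be interesting to know which further running times or approximation ratios arise for general smooth costs. Another direction is to add a matroid constraint. Forced items then need not belong to an optimal solution, so the borders between the classes may move.

## A The Exponent Must Depend on the Tariff

For an integer $K\ge1$, let $c_K(W)$ be $0$ on $[0,1]$, $1$ on $(1,2K]$, and $W$ on $(2K,\infty)$. Here $s=0$, so there is no cheap bend, and $\mathrm{Buy}(c_K)$ has an FPTAS by Corollary 1.

**Lemma 5.** *Under ETH there is no constant $d$ such that, for every $K$, one can decide in time $O(\Lambda^d)$ whether an instance of $\mathrm{Buy}(c_K)$ has $\mathrm{OPT}>0$.*

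*Proof.* Take a Subset Sum instance with $\nu$ numbers of $O(\nu)$ bits, total $T$ and target $t\le T$. Split the numbers into $K$ blocks of size at most $\lceil\nu/K\rceil$, and let $H:=KT+1$.

For each subset sum $a$ of block $i$, form the number $a':=a+H(K+1)^i$. Put $t':=t+H\sum_{i=1}^K(K+1)^i$. A choice of $K$ new numbers sums to $t'$ exactly if it takes one number from each block and the corresponding values $a$ sum to $t$.

For each $a'$, create an item of weight $2+\theta(Ka'-t')$. Here $1/\theta$ is an integer so large that the absolute deviations of all the weights from 2 sum to less than one. Give every item the density $1/(2K-\theta/2)$, which is less than one.

The weight of a non-empty set is a multiple of $\theta$ and exceeds one. Its net value is therefore positive exactly if its weight is $2K$. This happens exactly if the set has $K$ items whose numbers sum to $t'$.

The instance is built in time $2^{\nu/K}\mathrm{poly}(\nu)$. An exponent $d$ that works for every $K$ would thus solve Subset Sum in time $O(2^{\epsilon_0\nu})$ for every $\epsilon_0>0$. □
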